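\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Exact Risk Exponents for Honest Quantile Regression Forests\\ and the Limits of Plug-in Variable Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in inference for quantile variable importance calls for a forest whose excess pinball risk is $o_p(n^{-1/2})$. We determine how small this risk can be for an honest quantile regression forest with subsample size $s\asymp n^\beta$, leaves of comparable size, and an arbitrary axis-aligned splitting rule. In each dimension $p\ge4$ the optimal exponent is a piecewise linear function of $\beta$ with four phases. The last phase comes from the jump of the quantile score, and it caps the exponent at $4p/(p^2+3p-1)$. The lower bound holds for every smooth nondegenerate distribution, even if the splitting rule knows that distribution. It is attained on a nonparametric family by forests whose splits cancel the estimation noise of other trees. Consequently, given an accurate restricted model, the plug-in importance can be made $\sqrt n$-normal exactly when $p\le3$ and $\beta>p/8$, or $p\in\{4,5\}$ and $\beta>(p+2)/8$.
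\end{abstract}

\section{Introduction}

A quantile regression forest (QRF) estimates a conditional quantile by a weighted sample quantile, with weights supplied by an ensemble of trees \cite{M,ATW}. The importance of a group of covariates can be measured by the increase in pinball risk when the group is removed. By the general theory of \cite{W}, the plug-in estimator of this increase is asymptotically normal if the fitted quantile functions converge faster than $n^{-1/4}$.

Nakamura and Shiraishi \cite{NS} study this estimator for honest forests with subsample size $s\asymp n^\beta$. Under an undersmoothing condition they obtain $\sqrt n$-normality for $\beta<1/2$, and they find a dominant bias for $\beta>1/2$. They recommend small subsamples or a bias correction. Their assumptions leave much freedom in the splitting rule, so one may ask how far a better rule could move this boundary.

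Earlier results concern single trees or particular kinds of rules. Tan, Agarwal and Yu \cite{TAY} prove the squared-error lower bound $n^{-2/(p+2)}$ for any single honest regression tree on additive models. Forests can beat it: averaging random partitions can square the bias \cite{AG}, and Mondrian forests attain $n^{-4/(p+4)}$ away from the boundary \cite{MGS}. The lower bounds for forests in \cite{LJ,AG,K} treat partitions that ignore the responses. Faster rates have been obtained by fitting polynomials in the leaves \cite{ZJB}, which changes the estimator. We keep the estimator and optimize over splitting rules. We obtain three results.

First, we prove a lower bound for all such rules. For $p\ge4$ the excess risk is at least $n^{-\theta(p,\beta)-o(1)}$, where
\begin{equation}\label{eq:theta}
\theta(p,\beta)=
\begin{cases}
4\beta/p, & 0<\beta\le\beta_1,\\
4/(p+4), & \beta_1\le\beta\le\beta_2,\\
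4\beta/(p+2), & \beta_2\le\beta\le\beta_3,\\
2(2p-1+\beta)/(p^2+3p-1), & \beta_3\le\beta<1,
\end{cases}
\end{equation}
\[
\beta_1=\frac{p}{p+4},\qquad \beta_2=\frac{p+2}{p+4},\qquad \beta_3=\frac{(p+2)(2p-1)}{2p^2+5p-4}.
\]
The fourth phase is a cost of the non-smooth loss. The quantile score jumps across surfaces oblique to the axes, and a box can respond to such jumps only through its corners.

Second, we construct forests that attain \eqref{eq:theta} in all four phases. An observation used for estimation in one tree helps to place the splits of other trees. Hou and Fern\'andez-Lor\'ia \cite{HF} discuss the resulting covariance under the name spillover. For $\beta>\beta_2$ we use it to remove all but a polynomially small fraction of the variance.

Third, we find all pairs $(p,\beta)$ for which plug-in inference is possible. In dimensions four and five it requires $\beta>3/4$ and $\beta>7/8$ respectively. From dimension six on it is impossible.

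Section 2 fixes the setting. Section 3 states the bounds for forests, Section 4 treats variable importance, and Section 5 discusses the scope of the results. The appendices prove the two bounds.

\section{Preliminaries and Definitions}

\subsection{Risk and Variable Importance}

Let $Z=(X,Y)\in[0,1]^p\times\R$ have law $P$. Write $\mu$ for the law of $X$, and $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density. Fix $\tau\in(0,1)$ and let $q$ be the conditional $\tau$-quantile function. With $\rho_\tau(u)=u(\tau-\one\{u<0\})$, put $\mathcal R(g)=\E\rho_\tau(Y-g(X))$.

For $S\subset\{1,\dots,p\}$, let $q_{-S}$ be the conditional quantile given the covariates outside $S$. The importance of $S$ is $V_\tau(S)=\mathcal R(q_{-S})-\mathcal R(q)$. As in \cite{NS}, estimators $\hat q$ and $\hat q_{-S}$ are fitted on $n$ observations, and $\hat V_\tau(S)$ is the mean of $\rho_\tau(Y-\hat q_{-S}(X))-\rho_\tau(Y-\hat q(X))$ over $n$ further observations. Our main object is the excess risk
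\[
\cE_n=\mathcal R(\hat q)-\mathcal R(q).
\]

\subsection{Honest Forests}

Each of $B$ trees independently draws $s$ observations without replacement, in random order. The first $s/2$ form its \emph{training half} and the rest its \emph{estimation half}. A \emph{splitting rule} maps the training half and an independent random seed to a partition of $[0,1]^p$ into boxes, called leaves. The rule may depend on $n$.

At a point $x$, a tree gives equal weights summing to one to the estimation points in the leaf of $x$. It gives no weight if there are none. Let $K_i(x)$ be the weight of observation $i$ averaged over trees. The QRF $\hat q(x)$ is any minimizer of $y\mapsto\sum_iK_i(x)\rho_\tau(Y_i-y)$, and is zero if all weights vanish.

\subsection{Assumptions}

\begin{assumption}[Regularity]\label{a:reg}
The density $f_X$ of $X$ is bounded above and away from zero. Uniformly in $x$, $f(y|x)$ is bounded and Lipschitz in $y$, and $f(q(x)|x)\ge c_0>0$. The function $q$ is bounded and $\E Y^2<\infty$.
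\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:nd}
There is an interior point $x_0$ near which $q$ is $C^1$ and at which all $p$ partial derivatives of $q$ are nonzero.
\end{assumption}

\begin{assumption}[Forest]\label{a:forest}
We have $s\asymp n^\beta$ with $0<\beta<1$, and $B\ge n/s$. There are a constant $C$ and a sequence $k=k_n\ge1$ such that every leaf contains between $k$ and $Ck$ training points.
\end{assumption}

The leaf condition is modeled on that of Wager and Athey \cite{WA}, with $k$ allowed to grow at any rate. Following them, a rule is \emph{$\alpha$-regular} if each child receives at least a fraction $\alpha$ of its parent's training points. It is \emph{random-split} if, averaging over the seed, each internal node is split along each coordinate with probability bounded below.

\section{Optimal Rates for Quantile Regression Forests}

\subsection{A Lower Bound for Every Splitting Rule}

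Put $\theta_0=\min\{4\beta/p,\max\{4/(p+4),4\beta/(p+2)\}\}$. This equals $\theta(p,\beta)$ for $\beta\le\beta_3$.

\begin{theorem}[Lower Bound]\label{th:lower}
Let Assumptions \ref{a:reg}--\ref{a:forest} hold. The splitting rule is arbitrary and may depend on $P$.
\begin{enumerate}
\item[(i)] If $p\ge4$ or $\beta\le\beta_1$, then $\PP(\cE_n\le\eta_nn^{-\theta_0})\to0$ for every sequence $\eta_n\to0$.
\item[(ii)] Let $p\ge4$ and $\beta>\beta_3$. Suppose also that $q$ is $C^\infty$ near $x_0$ and that each $y$-derivative of $f(y|x)$ is bounded. Then $\PP(\cE_n\le n^{-\theta(p,\beta)-\eta})\to0$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. It shows that an accurate forest must have small leaves, and then correlates the forest with the noise in those leaves.

\begin{remark}[Informal Reading]
Leaves of diameter $h$ force a squared bias of order $h^4$. The first phase has $sh^p\asymp1$, and the second has $h^4\asymp1/(nh^p)$. Moving a split changes a tree by $O(h)$, so it can offset the noise $(sh^p)^{-1/2}$ only if $sh^{p+2}\gtrsim1$. This gives the third phase.

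Finally, the terms $\one\{Y_i\le q(x)\}$ create noise of variance $\ell/(nh^p)$ at wavelength $\ell\ll h$ in the direction of $\nabla q$. Boxes can produce such an oscillation only with amplitude $h(\ell/h)^p$. The fourth phase solves $h^4=\ell/(nh^p)=(s/n)h^2(\ell/h)^{2p}$.
\end{remark}

\subsection{Forests That Attain the Bound}

To show sharpness we need distributions without boundary bias whose quantile function is not flat in any region. Let $\varsigma(u)=\sin^2(\pi u/2)$ and
\begin{gather*}
\Theta(u,v)=\sqrt{u+v}-\sqrt{2-u-v}+\frac{u+v-1}{\sqrt{1+u-v}}+\frac{u+v-1}{\sqrt{1-u+v}},\\
q_0(x)=\sum_{i<j}\Theta(\varsigma(x_i),\varsigma(x_j)),
\end{gather*}
where $\Theta$ is extended continuously to $[0,1]^2$.

\begin{definition}
The family $\mathcal P$ consists of the laws with $X$ uniform, $\E Y^2<\infty$, and
\[
F(y|x)=\mathcal G\big(y-q_0(x);\varsigma(x_1),\dots,\varsigma(x_p)\big).
\]
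Here $\mathcal G(y;u)$ has bounded derivatives of each order on $\R\times[0,1]^p$, with $\partial_y\mathcal G>0$ and $\partial_{u_j}\mathcal G<0$ for all $j$.
\end{definition}

An example is $Y=q_0(X)+\sum_j\varsigma(X_j)+\mathcal N(0,1)$. Every law in $\mathcal P$ satisfies the distributional hypotheses of Theorem \ref{th:lower}.

\begin{theorem}[Upper Bound]\label{th:upper}
Let $s\asymp n^\beta$, $0<\beta<1$, $B\ge n$ and $\eta>0$. There is a $(1/20)$-regular random-split rule satisfying Assumption \ref{a:forest} such that, for every $P\in\mathcal P$,
\[
\cE_n=O_p\big(n^{-\theta(p,\beta)+\eta}\big)\ \text{ if }p\ge4,\qquad
\cE_n=O_p\big(n^{-\min\{4\beta/p,\,4/(p+4)\}+\eta}\big)\ \text{ if }p\le3.
\]
The rule does not depend on $\mathcal G$.
\end{theorem}

The proof is in Appendix C. The trees are random grids, as in the toy model of \cite{AG}. For $\beta>\beta_2$ and $p\ge4$, the training half slightly tilts the law of the last cut in each cell.

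\section{Consequences for Variable Importance}

Let $\sigma_S^2=\Var\{\rho_\tau(Y-q_{-S}(X))-\rho_\tau(Y-q(X))\}$. We ask when
\begin{equation}\label{eq:clt}
\sqrt n\,\{\hat V_\tau(S)-V_\tau(S)\}\xrightarrow{d}\mathcal N(0,\sigma_S^2).
\end{equation}
To isolate the role of the full forest, we take the restricted estimator to be accurate. For $P\in\mathcal P$ and $S=\{1,\dots,p\}$, for instance, the sample quantile qualifies.

\begin{theorem}[Region of Valid Inference]\label{th:vi}
Suppose $\sigma_S^2>0$ and $\|\hat q_{-S}-q_{-S}\|_{L^2(\mu)}=o_p(n^{-1/4})$. Consider the condition
\begin{equation}\label{eq:region}
p\le3\ \text{ and }\ \beta>p/8,\qquad\text{or}\qquad p\in\{4,5\}\ \text{ and }\ \beta>(p+2)/8.
\end{equation}
If \eqref{eq:region} fails, then \eqref{eq:clt} fails for every law and forest satisfying Assumptions \ref{a:reg}--\ref{a:forest}. If \eqref{eq:region} holds, then the forest of Theorem \ref{th:upper}, with $\eta$ small, satisfies \eqref{eq:clt} for every $P\in\mathcal P$.
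\end{theorem}

\begin{proof}
Put $\Delta=\hat q-q$. Since $\cE_n=\int\int_0^{\Delta(x)}\{F(q(x)+u|x)-\tau\}\,du\,d\mu(x)$,
\begin{equation}\label{eq:calib}
\int\min(\Delta^2,|\Delta|)\,d\mu\lesssim\cE_n\lesssim\int\Delta^2d\mu .
\end{equation}
Also $\sup|\Delta|\le\max_i|Y_i|+C=o_p(\sqrt n)$. Given the fitted forest, the evaluation mean of $\rho_\tau(Y-\hat q(X))-\rho_\tau(Y-q(X))$ has expectation $\cE_n$ and variance at most $n^{-1}\int\Delta^2d\mu=\cE_n\,o_p(n^{-1/2})$. The corresponding mean for the restricted model is $o_p(n^{-1/2})$, by the same upper bounds. Therefore
\[
\sqrt n\,\{\hat V_\tau(S)-V_\tau(S)\}=A_n-\sqrt n\,\cE_n\{1+o_p(1)\}+o_p(1),
\]
where $A_n\xrightarrow{d}\mathcal N(0,\sigma_S^2)$ is independent of $\cE_n\ge0$. So \eqref{eq:clt} holds if and only if $\sqrt n\,\cE_n\to0$ in probability. If \eqref{eq:region} fails, Theorem \ref{th:lower}(i) applies and $\theta_0\le1/2$. If it holds, the exponent in Theorem \ref{th:upper} exceeds $1/2$.
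\end{proof}

\section{Discussion}

\subsection{The Choice of Subsample Size}

For nondegenerate laws with $p\ge4$, no rule makes the full forest accurate enough in the regime $\beta<1/2$ of \cite{NS}. In dimensions four and five, large subsamples are necessary. Our forests have growing leaves, so their success is compatible with a large bias for fully grown trees.

\subsection{Honesty and Squared Weights}

The variance calculation in \cite{NS} treats the weights as fixed and arrives at a multiple of $\sum_iK_i(x)^2$. Honesty, regularity and random splitting do not justify this step. For $p\ge4$ and $\beta>\beta_2$, our forests put essentially all their weight on $O(nh^p)$ observations, so $\sum_iK_i(x)^2\gtrsim1/(nh^p)$. Their squared error is $O_p(h^4\log n)$, which for small $\eta$ is smaller by a power of $n$.

\subsection{Limitations and Open Directions}

The rules in Theorem \ref{th:upper} are built to show sharpness, and we make no such claim for greedy splitting. Boundary effects may force slower rates outside $\mathcal P$. For $p\le3$ and $\beta>\beta_1$ we settle the validity of inference but not the optimal exponent. Leaves of very unequal sizes are not covered. Neither is cancellation between the errors of inaccurate full and restricted models.

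\begin{thebibliography}{99}\small
\bibitem{AG} S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
\bibitem{ATW} S. Athey, J. Tibshirani and S. Wager. Generalized random forests. \emph{Ann. Statist.} 47, 2019.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA} 58, 1963.
\bibitem{HF} Y. Hou and C. Fern\'andez-Lor\'ia. Honesty in causal forests: when it helps and when it hurts. arXiv:2506.13107, 2025.
\bibitem{K} J. Klusowski. Sharp analysis of a simple model for random forests. \emph{AISTATS}, 2021.
\bibitem{LJ} Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. \emph{JASA} 101, 2006.
\bibitem{M} N. Meinshausen. Quantile regression forests. \emph{JMLR} 7, 2006.
\bibitem{MGS} J. Mourtada, S. Ga\"iffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2020.
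\bibitem{NS} T. Nakamura and H. Shiraishi. Asymptotic theory and phase transitions for variable importance in quantile regression forests. arXiv:2511.23212, 2025.
\bibitem{TAY} Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.
\bibitem{WA} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{JASA} 113, 2018.
\bibitem{W} B. Williamson, P. Gilbert, N. Simon and M. Carone. A general framework for inference on algorithm-agnostic variable importance. \emph{JASA} 118, 2023.
\bibitem{ZJB} Y. Zhang, W. Ji and J. Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.
\end{thebibliography}

\appendix

\section{Notation and Standard Tools}

Constants may depend on $P,p,\tau,\beta$ and on fixed auxiliary parameters. Norms $\|\cdot\|_r$ and inner products of functions of $x$ refer to $\mu$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

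For a statistic $\xi$ of one tree, $\bar\xi$ is its average over the forest and $\xi^\infty$ is its conditional mean given the data. The latter is a U-statistic of order $s$, so
\begin{equation}\label{eq:U}
\Var\xi^\infty\le(s/n)\Var\xi,\qquad \E(\bar\xi-\xi^\infty)^2\le\Var\xi/B .
\end{equation}
It is also an average of means of $\lfloor n/s\rfloor$ independent terms, and inherits their Chernoff bounds \cite{H}. In particular, for $\xi\ge0$,
\begin{equation}\label{eq:tail}
\PP(\xi^\infty\le\E\xi/2)\le\exp\{-\lfloor n/s\rfloor(\E\xi)^2/(8\E\xi^2)\}.
\end{equation}
By the relative Vapnik--Chervonenkis inequality, a training half satisfies w.o.p.
\begin{equation}\label{eq:vc}
\big|\#\{i:X_i\in L\}-s\mu(L)/2\big|\le s\mu(L)/20+\log^2n\quad\text{for all boxes }L.
\end{equation}
We use the Efron--Stein inequality in the form $\Var\xi\le\sum_i\E(\xi-\xi^{(i)})^2$, where $\xi^{(i)}$ is computed with observation $i$ deleted. A binomial variable $J$ satisfies $\E(1+J)^{-r}\lesssim(\E J)^{-r}$.

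Put $N=s/(2k)$, so that each tree has at most $N$ leaves. Let $\psi_x(y)=\one\{y\le q(x)\}-\tau$. The \emph{tree score} $U(x)$ is the mean of $\psi_x(Y_i)$ over the estimation points in the leaf of $x$, or zero if there are none. Thus $\bar U(x)=\sum_iK_i(x)\psi_x(Y_i)$.

Let $\cT$ denote a tree's subsample indices, training half and seed. For a leaf $L$, let $\pi_L=1-(1-\mu(L))^{s/2}$, and let $F_L$ be the distribution function of $Y$ given $X\in L$. Define
\[
m(x)=\E[U(x)|\cT]=\pi_L\{F_L(q(x))-\tau\}\quad(x\in L),\qquad
H^2=\sum_L\pi_L\mu(L)\Var(q(X)|X\in L).
\]
Since $|F(q(x)|x')-\tau|\lesssim|q(x)-q(x')|$, we have $\|m\|_2\lesssim H$.

\section{Proof of Theorem \ref{th:lower}}

\subsection{An Accurate Forest Has Small Leaves}

Let $d=\min(|\hat q-q|,1)$. By \eqref{eq:calib}, $\|d\|_2^2\lesssim\cE_n$.

\begin{lemma}[From Quantiles to Scores]\label{l:score}
If $\delta\ge N/n$, then $\E\big[\|\bar U\|_{6/5}\one\{\|d\|_2\le\delta\}\big]\lesssim\delta$.
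\end{lemma}

\begin{proof}
Optimality of $\hat q(x)$ gives
\[
\sum_iK_i(x)(\one\{Y_i<\hat q(x)\}-\tau)\le0\le\sum_iK_i(x)(\one\{Y_i\le\hat q(x)\}-\tau).
\]
Hence $|\hat q(x)-q(x)|\le u$ implies $|\bar U(x)|\le D_u(x):=\sum_iK_i(x)\one\{|Y_i-q(x)|\le u\}$.

Given $\cT$, one tree's version of $D_u(x)$ has mean $O(u)$ and variance $O(u/(s\mu(L)))$ for $x\in L$. By \eqref{eq:U}, $D_u\le Cu+\Xi_u$ with $\E\|\Xi_u\|_2^2\lesssim uN/n\le u\delta$.

Let $A_0=\{d\le\delta\}$ and $A_j=\{2^{j-1}\delta<d\le2^j\delta\}$ for $j\ge1$. Using $|\bar U|\le1$ where $d=1$, we get
\[
|\bar U|\le C(d+\delta)+\sum_j|\Xi_{2^j\delta}|\one_{A_j}.
\]
If $\|d\|_2\le\delta$, then $\mu(A_j)\le4^{1-j}$. By H\"older's inequality, the $j$th summand contributes at most $C4^{-j/3}2^{j/2}\delta$ to the expectation. These bounds are summable.
\end{proof}

\begin{lemma}[Bias Cannot Be Averaged Away]\label{l:bias}
For every $\cT$-measurable function $g$,
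\begin{equation}\label{eq:es}
\Var(\langle g,U\rangle|\cT)\lesssim\|g\|_2^2/s .
\end{equation}
Moreover, $\overline{H^2}\lesssim\|\bar U\|_1+O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Deleting an estimation point in $L$ changes $U$ only on $L$. The change is at most $2/(1+J_L)$, where $J_L$ counts the other estimation points in $L$. Efron--Stein bounds the variance by
\[
Cs\sum_L\mu(L)\,\frac{(\int_L|g|\,d\mu)^2}{(s\mu(L))^2}\lesssim\frac{\|g\|_2^2}{s}.
\]

Now take $g=\lambda e^{Aq}$, where $\lambda(x)=f(q(x)|x)$ and $A$ is a large constant. Put $\Psi(x,x')=F(q(x)|x')-\tau$, and suppose $u=q(x)-q(x')\ge0$. Assumption \ref{a:reg} gives
\[
\Psi(x,x')\ge cu,\qquad\Psi(x,x')=\lambda(x')u+O(u^2),\qquad\Psi(x',x)=-\lambda(x)u+O(u^2).
\]
Using $e^{Au}\ge1+Au$, we obtain
\[
g(x)\Psi(x,x')+g(x')\Psi(x',x)\ge e^{Aq(x')}(c'A-C)u^2\gtrsim u^2 .
\]
Integrate over $L\times L$ with weight $\pi_L/\mu(L)$ and sum over leaves. This gives $\langle g,m\rangle\gtrsim H^2$ for every tree. Finally, $\langle g,\bar U-\bar m\rangle=O_p(n^{-1/2})$ by \eqref{eq:U} and \eqref{eq:es}.
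\end{proof}

Fix cubes $Q_1\subset Q_2\subset Q_3$ of distinct sizes centered at $x_0$, with $|\partial_jq|\ge c$ on $Q_3$ for all $j$. The next lemma compares within-leaf variance with leaf size, in the spirit of \cite{TAY}.

\begin{lemma}[Leaf Geometry]\label{l:geom}
Every leaf meeting $Q_2$ has $\Var(q(X)|X\in L)\gtrsim\diam(L)^2$. Also $H^2\gtrsim N^{-2/p}$. For $0<h\le\infty$, the points of $Q_1$ whose leaf has $\pi_L\ge c$ and $\diam L\le h$ have measure at least $c-CH^2/h^2$.
\end{lemma}

\begin{proof}
If $L$ meets $Q_2$, each side of $L\cap Q_3$ is at least a fixed fraction of the corresponding side of $L$. Conditioning on all coordinates except the longest proves the first claim. Leaves with $\mu(L)\ge\mu(Q_1)/(2N)$ cover half the mass of $Q_1$. They have $\pi_L\ge c$, since $N\le s$, and diameter at least $cN^{-1/p}$. This gives the second claim, and Markov's inequality gives the third.
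\end{proof}

\subsection{Correlation with the Noise}

Let $G\subset[0,1]^p\times[0,1]^p$ be symmetric, with sections of $\mu$-measure at most $\nu$. Let $t(x,z)$, where $z=(x',y)$, be bounded by a constant and vanish unless $(x,x')\in G$. Suppose $\E[t(x,Z)|X]=0$ and $\E[t(x,Z)^2|X]\lesssim v$. Put
\[
T(x)=\sum_{i=1}^nt(x,Z_i),\qquad c_t(x,x')=\E[t(x,Z)\psi_x(Y)|X=x'].
\]
If $n\nu v\gtrsim1$, Rosenthal's inequality gives $\|T\|_6=O_p(\sqrt{n\nu v})$. For a given tree, split $T=T_{\rm tr}+T_{\rm est}+T_{\rm out}$ over its two halves and the unused observations.

\begin{lemma}[Correlation Identity]\label{l:corr}
For each tree,
\begin{equation}\label{eq:corr}
\langle T,U\rangle=\sum_L\frac{\pi_L}{\mu(L)}\iint_{L\times L}c_t\,d\mu\,d\mu+\langle T_{\rm tr},m\rangle+R,\qquad
\E R^2\lesssim n\nu^2v+\nu v+\sqrt{\nu v/s}.
\end{equation}
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $\E\|t(\cdot,Z)\|_1^2\lesssim\nu^2v$. Given the tree, $\langle T_{\rm out},U\rangle$ is a sum of independent centered terms, so its second moment is $O(n\nu^2v)$. By \eqref{eq:es}, $\E\langle T_{\rm tr},U-m\rangle^2\lesssim\nu v$.

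The conditional mean of $\langle T_{\rm est},U\rangle$ given $\cT$ is the sum in \eqref{eq:corr}, because products involving two different responses have mean zero given the covariates. Deleting an estimation point $i$ in $L$ changes this inner product by at most
\[
\|t(\cdot,Z_i)\|_1+\frac2{1+J_L}\int_L|T^{(i)}_{\rm est}|\,d\mu .
\]
Since $\E T_{\rm est}^{(i)}(x)^4\lesssim(s\nu v)^2+s\nu v$, Cauchy--Schwarz gives
\[
\E\big[T^{(i)}_{\rm est}(x)^2(1+J_L)^{-2}\,\big|\,\cT\big]\lesssim(s\nu v+\sqrt{s\nu v})/(s\mu(L))^2.
\]
Summing as in the proof of \eqref{eq:es}, the conditional variance is $O(s\nu^2v+\nu v+\sqrt{\nu v/s})$.
\end{proof}

\subsection{The First Three Phases}

Let $n^{-0.45}\le\delta\to0$. Suppose that along a subsequence the event $\Omega_n=\{\|d\|_2\le\delta\}$ has probability bounded below. In the rest of this appendix, stochastic orders are asserted on $\Omega_n$. With $\delta'=\max(\delta,N/n)$, Lemmas \ref{l:score} and \ref{l:bias} give
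\begin{equation}\label{eq:small}
\|\bar U\|_{6/5}=O_p(\delta'),\qquad\overline{H^2}=O_p(\delta').
\end{equation}

Take $t(x,z)=\one_G(x,x')\psi_{x'}(y)$ and $v=1$. On $G$ we have $c_t=\min(F,\tau)-F\tau$, where $F=F(q(x)|x')$. This is nonnegative and at least $\tau(1-\tau)-C|q(x)-q(x')|$. The sum in \eqref{eq:corr} is therefore at least $\tau(1-\tau)W_G-CH$, where
\[
W_G=\sum_{L:\,L\times L\subset G}\pi_L\mu(L).
\]
Also $|\langle T_{\rm tr},m\rangle|\lesssim\|T_{\rm tr}\|_2H$ and $\E\|T_{\rm tr}\|_2^2\le s\nu$. Average \eqref{eq:corr} over trees and use $|\langle T,\bar U\rangle|\le\|T\|_6\|\bar U\|_{6/5}$. For $1/n\le\nu\le1$ we get
\begin{equation}\label{eq:master}
\overline{W_G}=O_p\big(\delta'\sqrt{n\nu}+(1+\sqrt{s\nu})\sqrt{\delta'}+\sqrt n\,\nu+\nu^{1/4}\big).
\end{equation}

\paragraph{Step 1: The number of leaves.}
Suppose $N>n\delta$ along a further subsequence, so that $\delta'=N/n$. By \eqref{eq:vc}, w.o.p.\ all leaves of a tree have volume at most $C\log^2n/N$. As in the potential-neighbor argument of \cite{LJ}, use the hyperbolic region
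\[
G=\Big\{\prod_j|x_j-x_j'|\le C\log^2n/N\Big\},\qquad\nu=n^{o(1)}/N.
\]
By Lemma \ref{l:geom} with $h=\infty$, $\overline{W_G}\ge c-o_p(1)$. But the bound in \eqref{eq:master} is at most $n^{o(1)}\{\sqrt{s/n}+1/(\sqrt n\,\delta)+N^{-1/4}\}\to0$, a contradiction. So $\delta'=\delta$ eventually. Combining \eqref{eq:small} with $H^2\gtrsim N^{-2/p}$ now gives
\begin{equation}\label{eq:N}
\delta^{-p/2}\lesssim N\le n\delta .
\end{equation}

\paragraph{Step 2: Proof of part (i).}
It suffices to reach a contradiction when $n^{-\theta_0/2}/\log n\le\delta=o(n^{-\theta_0/2})$. These values are admissible, since $\theta_0\le4/5$ in the stated range.

If $\beta\le\beta_1$, then $\delta=o(s^{-2/p})$, and \eqref{eq:N} contradicts $N\le s$.

Otherwise $p\ge4$, and we can choose $h$ with
\[
\delta\ll h^2\ll\min\{n^{-2/(p+4)},s^{-2/(p+2)}\}.
\]
Take $G=\{|x-x'|_\infty\le h\}$ and $\nu\asymp h^p$. By Lemma \ref{l:geom} and \eqref{eq:small}, $\overline{W_G}\ge c-o_p(1)$. The bound in \eqref{eq:master} tends to zero, because $nh^{p+4}\to0$, $sh^{p+2}\to0$ and $nh^{2p}\le nh^{p+4}$. This proves (i).

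\subsection{The Fourth Phase}

Fix a small $\epsilon>0$, and put $h=n^{-\theta/4-\epsilon}$ and $\delta=h^2n^{-\epsilon}$. We again derive a contradiction, which proves (ii). For $\beta>\beta_3$ we have $4/(p+3)\le\theta\le4\beta/(p+2)$. Hence
\begin{equation}\label{eq:par}
nh^{p+3}\le n^{-\epsilon},\qquad sn^{2p-1}h^{2p^2+6p-2}\le n^{-\epsilon},\qquad snh^8\ge n^{\epsilon},
\end{equation}
where the middle inequality follows from the formula for $\theta$. By \eqref{eq:N} and $\beta>\beta_2$, $k$ grows at least like a power of $n$. So under \eqref{eq:vc} every leaf has $\mu(L)\asymp1/N$. All terms in \eqref{eq:corr} are polynomially bounded, so trees that violate \eqref{eq:vc} contribute negligibly. Define
\[
\ell=nh^4/N,\qquad w=1/(Nh^{p-1}).
\]
By \eqref{eq:N} and \eqref{eq:par}, $h^2\le\ell\le n^{-\epsilon}w$ and $w\le h$.

\paragraph{Step 3: An oscillating test function.}
A leaf with $\mu(L)\asymp1/N$ and diameter at most $h$ has all sides in $[cw,h]$. Consider the $O(\log^pn)$ vectors of dyadic numbers $w_j\in[cw,2h]$ with $\prod_jw_j\le C/N$. Let $\zeta(x,x')$ be the average over these vectors of $\prod_j\zeta_0((x_j-x_j')/w_j)$, where $\zeta_0$ is smooth and even and $\one_{[-1,1]}\le\zeta_0\le\one_{[-2,2]}$. Then $\zeta\ge n^{-o(1)}$ on $L\times L$ for every such leaf. The support of $\zeta$ has sections of measure at most $\nu=n^{o(1)}/N$, and $|\partial_x^\alpha\zeta|\lesssim w^{-|\alpha|}$.

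Choose an integer $M>p+4/\epsilon$. Choose smooth functions $\varphi_0,\dots,\varphi_M$ supported in $[-1,1]$, with $\varphi_r'=\varphi_{r-1}$ and $\varphi_1(0)=1$. Let $\chi$ be smooth with $\one_{Q_1}\le\chi\le\one_{Q_2}$. Write $[\,\cdot\,]^\circ$ for centering a function of $y$ under $F(\cdot|x')$, and set
\[
t(x,z)=\frac{\chi(x)\zeta(x,x')}{f_X(x)}\Big[\varphi_0\Big(\frac{y-q(x)}\ell\Big)\Big]^\circ,\qquad v=\ell .
\]
Since $\int\varphi_0=0$ and $\int_{-\infty}^0\varphi_0=1$,
\[
c_t(x,x')=\frac{\chi(x)\zeta(x,x')}{f_X(x)}\{\ell f(q(x)|x')+O(\ell^2)\}\gtrsim\ell\,\chi(x)\zeta(x,x').
\]
By Lemma \ref{l:geom} and \eqref{eq:small}, the forest average of the sum in \eqref{eq:corr} is at least $\ell n^{-o(1)}\{c-o_p(1)\}$. We show that the averages of the other terms are $O_p(\ell n^{-c})$ for some $c>0$.

First, $n\ell/N=\ell^2/h^4\ge1$, so $\langle T,\bar U\rangle=O_p(\delta\sqrt{n\nu\ell})=O_p(\ell n^{-\epsilon+o(1)})$. Second,
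\[
\E R^2/\ell^2\le n^{o(1)}\big\{(Nh^4)^{-1}+(nh^4)^{-1}+(snh^8)^{-1/2}\big\}\le n^{-c}.
\]
Here we used $N\gtrsim\delta^{-p/2}\ge\delta^{-2}$, $\ell\ge h^2$ and \eqref{eq:par}.

\paragraph{Step 4: Only corners respond to the oscillation.}
It remains to bound $\langle T_{\rm tr},m\rangle$. Before centering, a training point $z$ and a leaf $L$ contribute $\pi_L$ times
\[
I_L(z)=\int_L\chi(x)\{F_L(q(x))-\tau\}\,\zeta(x,x')\,\varphi_0\Big(\frac{y-q(x)}\ell\Big)dx .
\]
Put $D_L=h+\diam L$. On $L$, the derivatives of $\chi\cdot(F_L\circ q-\tau)$ of any order $i\ge0$ are $O(D_Lw^{-i})$. For $i=0$ this holds because a leaf meeting $Q_2$ either lies in $Q_3$ or has diameter bounded below. For $i\ge1$ the derivatives are bounded and $w\le D_L$. On $Q_2$,
\[
\varphi_r\Big(\frac{y-q}\ell\Big)=-\frac{\ell}{\partial_jq}\,\partial_j\Big\{\varphi_{r+1}\Big(\frac{y-q}\ell\Big)\Big\}\qquad\text{for every }j .
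\]
Integrate by parts repeatedly, each time in a coordinate that is still being integrated. Each step gains a factor $\ell$. It either fixes that coordinate at an endpoint of $L$, or differentiates the amplitude at a cost $O(1/w)$. Stop when all coordinates are fixed or after $M$ steps.

Terms with a coordinate left over are $O((\ell/w)^M)=O(n^{-4})$. Their total over points and leaves is $O(n^{-2})$. The other terms form a linear combination of boundedly many functions
\[
w^{|\alpha|}\,\partial_x^\alpha\zeta(u,x')\,\varphi_r\Big(\frac{y-q(u)}\ell\Big),\qquad u\in Q_2\text{ a corner of }L,\quad|\alpha|,r\le M.
\]
The coefficients are $O(D_L\ell^p)$ and do not depend on $z$.

After centering, each of these functions is bounded and has mean zero and variance $O(\nu\ell)$. Its Lipschitz constant in $u$ is polynomial in $n$. By Bernstein's inequality on a polynomial-size net, w.o.p.\ its sum over the training half is at most $n^{o(1)}(\sqrt{s\ell/N}+1)$ in absolute value, simultaneously for all $u\in Q_2$. The bound therefore holds however the leaves were chosen.

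By Lemma \ref{l:geom} and $\mu(L)\asymp1/N$, the sum of $D_L$ over leaves meeting $Q_2$ is $O(N(h+H))$. By \eqref{eq:small}, the forest average of $|\langle T_{\rm tr},m\rangle|/\ell$ is thus at most
\[
n^{o(1)}\,O_p\Big(\sqrt{sNh^2\ell^{2p-1}}+Nh\ell^{p-1}\Big)+O_p(n^{-1}).
\]
Now $Nh\ell^{p-1}=(\ell/w)(\ell/h)^{p-2}\le n^{-\epsilon}$. Since $N\ge h^{-p}$,
\[
sNh^2\ell^{2p-1}=sn^{2p-1}h^{8p-2}N^{2-2p}\le sn^{2p-1}h^{2p^2+6p-2}\le n^{-\epsilon}.
\]
Together with Step 3, this contradicts \eqref{eq:corr}. \qed

\section{Proof of Theorem \ref{th:upper}}

\subsection{Properties of the Family}

The formulas for $F$ and $q$ extend to $x\in\R^p$, evenly and $2$-periodically in each coordinate. Let $t_j(x)$ be the distance from $x_j$ to $\mathbb Z$, with ordered values $t_{(1)}\le\dots\le t_{(p)}$. If $p=1$, set $t_{(2)}=1$.

Each of the four terms of $\Theta(u,v)$ is homogeneous of degree $1/2$ in a pair $(u',v')$, where $u'\in\{u,1-u\}$ and $v'\in\{v,1-v\}$. Each pair occurs once. Direct differentiation shows that both partial derivatives of the term are at least $\frac12(u'+v')^{-1/2}$. Since $|\varsigma'|=\pi\sqrt{\varsigma(1-\varsigma)}$, the function $q_0$ is Lipschitz and
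\begin{equation}\label{eq:q0}
|\nabla^2q_0|\lesssim1/t_{(2)},\qquad\partial_jq_0\gtrsim t_j/(t_j+t_l)\quad(0<x_j<1,\ l\ne j).
\end{equation}
The Lipschitz and Hessian bounds pass to $q$ and $F(y|\cdot)$.

For a mesh $h$, put $e(x)=h^2/(h+t_{(2)}(x))$. Then $e\gtrsim h^2$, $\int e\lesssim h^2$ and $\int e^2\lesssim h^4\log(1/h)$. Let $\gamma(x)=\nabla_xF(y|x)|_{y=q(x)}$. For almost every $x$ and all $|x'-x|\lesssim h$,
\begin{equation}\label{eq:taylor}
F(q(x)|x')-\tau=\gamma(x)\cdot(x'-x)+O(e(x)),\qquad h|\gamma_j(x)|\lesssim e(x)\ \text{ if }t_j(x)\le3h.
\end{equation}
When $t_{(2)}(x)\le Ch$ these follow from the Lipschitz bound. Otherwise they follow from Taylor's theorem and evenness.

\subsection{Random Grids}

Assume $sh^p\ge\log^3n$ and $h\le n^{-c}$. In each coordinate, independently, draw cut points $h(i+u+u_i)$, $i\in\mathbb Z$. Here $u$ is uniform on $[0,1]$ and the $u_i$ are independent and uniform on $[0,1/2]$. The gaps divided by $h$ have a triangular density $g$ on $[1/2,3/2]$. Cut each resulting box $[a,b)\subset\R^p$ once more, along a uniformly chosen coordinate $j$, at a point $c$ uniform on the middle third of $[a_j,b_j)$. Given $j$, the intensity of $(a,b,c)$ is
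\[
I_j(a,b,c)=\frac{3\,\one\{c\text{ in the middle third}\}}{b_j-a_j}\prod_lh^{-2}g\Big(\frac{b_l-a_l}h\Big).
\]
Let $\check x$ be the projection of $x$ onto $[h,1-h]^p$. The leaves are the nonempty sets $L_C=\{x\in[0,1]^p:\check x\in C\}$, where $C$ ranges over the two parts of each box. Their sides lie in $[h/6,5h/2]$.

A \emph{tilt} is a bounded family $w=(w_j(a,b,c))_j$ with two properties. Each $w_j$ has mean zero in $c$ over the middle third, and it vanishes unless $[a_j,b_j)\subset(h,1-h)$. If $\|w\|_\infty\le1$, we may multiply the density of the last cut by $1+w_j$. We allow $w$ to depend on the training half.

To realize the partition as a tree, cycle through the coordinates in a random order, skipping exhausted ones, and split at a median remaining grid cut. Then make the last cuts. By symmetry this rule is random-split. Each child has at least $1/15$ of its parent's volume. Under \eqref{eq:vc}, for large $n$, the tree is therefore $(1/20)$-regular and satisfies the leaf condition with $k\asymp sh^p$.

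If \eqref{eq:vc} fails, use median splits along random coordinates until fewer than $2k$ points remain. This event has negligible probability, and we omit it from the moment calculations.

\begin{lemma}[From Scores to Quantiles]\label{l:back}
For these forests, with $B\ge n$,
\[
\cE_n=O_p\big(\E\|U^\infty\|_2^2+u_0^2\big),\qquad u_0=\{(nh^p)^{-1}+n^{-1/2}\}\log^2n .
\]
\end{lemma}

\begin{proof}
Fix $x$ and a dyadic $u\in[u_0,1]$. The weight that one tree gives to responses in $(q(x),q(x)+u]$ has mean at least $cu$ and second moment $O(u^2+u/(sh^p))$. By \eqref{eq:tail} and Hoeffding's inequality over the $B$ trees, the forest gives them weight at least $c'u$ w.o.p. The same holds for $(q(x)-u,q(x)]$.

The weighted distribution function at $q(x)\pm1$ has mean bounded away from $\tau$ on the appropriate side. So Hoeffding's inequality gives $|\hat q(x)-q(x)|\le1$ w.o.p. Together, these facts give $|\hat q(x)-q(x)|\lesssim|\bar U(x)|+u_0$ w.o.p., with constants uniform in $x$.

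The set of exceptional $x$ has negligible expected measure, and $\sup|\hat q-q|=o_p(\sqrt n)$. Now apply \eqref{eq:calib} and \eqref{eq:U}.
\end{proof}

For any bounded family $w$, define
\begin{gather*}
K_w(x,x')=\frac1p\sum_j\int\sum_C\frac{\one_C(x)\one_C(\check x')}{|L_C|}\,w_jI_j\,da\,db\,dc,\qquad x\in\R^p,\ x'\in[0,1]^p,\\
m_w(x)=\int K_w(\check x,x')\{F(q(x)|x')-\tau\}\,dx',
\end{gather*}
where the inner sum is over the two parts of $[a,b)$. The kernel vanishes unless $|x-x'|_\infty\le3h$.

As a function of $x$, $K_w$ is an integral of box indicators against a density of size $O(\|w\|_\infty h^{-3p})$ in the $2p$ endpoints. Differentiating once in a coordinate fixes one endpoint. Writing $\partial_A=\prod_{l\in A}\partial_l$ for weak derivatives, we get
\begin{equation}\label{eq:K}
h^{|A|}|\partial_AK_w|\lesssim\|w\|_\infty h^{-p}\qquad\text{for all }A\subset\{1,\dots,p\}.
\end{equation}

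The untilted grid is stationary. So the center of the leaf of $x$ has mean $x_j$ in each coordinate with $t_j(x)>3h$, and \eqref{eq:taylor} gives $m_1=O(e)$, where the subscript denotes $w\equiv1$. Also $1-\pi_L$ is negligible and $\Var(U(x)|\cT)\lesssim1/(sh^p)$. By \eqref{eq:U}, the untilted forest has
\[
\E\|U^\infty\|_2^2\lesssim h^4\log n+1/(nh^p).
\]
Taking $h=\max\{n^{-1/(p+4)},(\log^3n/s)^{1/p}\}$ in Lemma \ref{l:back} proves the theorem when $p\le3$ or $\beta\le\beta_2$.

\subsection{Parameters and a Pilot Estimate}

From now on $p\ge4$ and $\beta>\beta_2$. Then $\theta$ is the smaller of the last two expressions in \eqref{eq:theta}. For a small $\epsilon>0$, set
\[
h=n^{-\theta/4+2\epsilon},\qquad\ell=\min(h,nh^{p+4}),\qquad\omega=(h/\ell)^p.
\]
For large $n$,
\begin{equation}\label{eq:cap}
h^2\le\ell\le h,\qquad\omega\le1/h,\qquad sh^{p+2}\ge n^{6\epsilon}(1+\ell\omega^2).
\end{equation}
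The first two bounds follow from $\theta\le4p/(p^2+3p-1)$. For the third, use $\theta\le4\beta/(p+2)$, and note that $sh^{p+2}/(\ell\omega^2)=sn^{2p-1}h^{2p^2+6p-2}$ when $\ell<h$.

Put $M=\lceil2/\epsilon\rceil$ and divide the training half into consecutive blocks $0,\dots,M$ of size $\asymp s$. Let $P_i$ be the empirical measure of block $i$, and $P_{\rm est}$ that of the estimation half.

From block $0$, estimate $\PP(Y-q_0(X)\le y|X=x)$ by the orthogonal series estimator in piecewise polynomials on cubes of side $\asymp n^{-\epsilon/p}$. For a large fixed degree the bias is $O(1/n)$. Bernstein's inequality for the coefficients, with bracketing in $y$, bounds the uniform error by $s^{-1/2}n^{\epsilon/2}\log n$ w.o.p. Shifting back by $q_0$ and reflecting, we obtain $\tilde F$ such that w.o.p.
\begin{equation}\label{eq:pilot}
\sup_{x,y}|\tilde F(y|x)-F(y|x)|\le\delta_0:=h^3n^{-2\epsilon}.
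\end{equation}
Here we used \eqref{eq:cap} and $p\ge4$. Let $\tilde P$ be the signed measure $dx\,\tilde F(dy|x)$. Define
\[
q^*(x)=\inf\{y:\tilde F(y|x)\ge\tau\},\qquad\tilde\gamma_j(x)=\{\tilde F(q^*(x)|x+h\mathbf e_j)-\tau\}/h.
\]
Let $\tilde q$ be the convolution of $q^*$ with a smooth, even, compactly supported probability density of width $h$. Under \eqref{eq:pilot}, $|q^*-q|\lesssim\delta_0$. The two cases used for \eqref{eq:taylor} then give
\begin{equation}\label{eq:pilot2}
|\tilde q(\check x)-q(x)|+h|\tilde\gamma_j(a)-\gamma_j(x)|\lesssim e(x)\ \ (|a-x|\lesssim h),\qquad|\partial^\alpha\tilde q|\lesssim h^{1-|\alpha|}\ \ (|\alpha|\ge1).
\end{equation}
We work under \eqref{eq:pilot}. Off this event, undefined quantities are set to zero. Our tilts will always be bounded, so this case contributes negligibly.

\subsection{Producing a Prescribed Change}

For a tilt $w$, insert \eqref{eq:taylor} into $m_w$. Only the $j$th coordinate of the leaf's center depends on the last cut $c$, and terms free of $c$ integrate to zero. Using \eqref{eq:pilot2}, we obtain
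\begin{equation}\label{eq:Lambda}
m_w(x)=\Lambda w(\check x)+O(\|w\|_\infty e(x)),
\end{equation}
where
\[
\Lambda w(x)=\frac1{2p}\sum_j\int\one_{[a,b)}(x)\,\tilde\gamma_j(a)\big\{c-a_j+(b_j-a_j)\one(c\le x_j)\big\}w_jI_j\,da\,db\,dc .
\]
We now invert $\Lambda$ on divergences. Let $\phi$ be a smooth probability density supported in $[0.45,0.55]$, and put $\phi_h=h^{-1}\phi(\cdot/h)$. For a vector field $G=(G_j)$, define $\mathsf RG$ by
\[
(\mathsf RG)_jI_j=\frac{2p}{\tilde\gamma_j(a)(b_j-a_j)}\,\partial_c^2\prod_{l\ne j}\partial_{a_l}\Big[G_j(a_{-j},c)\,\phi_h(c-a_j)\phi_h(b_j-c)\prod_{l\ne j}\phi_{2h}(b_l-a_l)\Big].
\]
Here $(a_{-j},c)$ is $a$ with its $j$th coordinate replaced by $c$.

\begin{lemma}[Inversion]\label{l:inv}
Suppose that for each $j$, $G_j$ is supported in $\{3h\le x_j\le1-3h\}$, and $|\tilde\gamma_j|\gtrsim1$ within distance $h$ of its support. Suppose that $\partial_jG_j$ is continuous and that $\partial_j^i\partial_AG_j$ is bounded for $i\le2$ and $A\not\ni j$. Then $\mathsf RG$ is a tilt and $\Lambda\mathsf RG=\operatorname{div}G$. Moreover, $(\mathsf RG)_j(a,b,c)$ is a linear combination of the values $h^{i+|A|}\partial_j^i\partial_AG_j(a_{-j},c)$, with coefficients $O(h^{-2})$ that do not depend on $G$.
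\end{lemma}

\begin{proof}
On the support of the bracket, all sides lie in $[0.9h,1.1h]$ and $c$ is inside the middle third. So $I_j\asymp h^{-2p-1}$ there, and Leibniz's rule gives the last claim.

A second derivative in $c$ of a compactly supported function annihilates affine functions of $c$. Hence $\mathsf RG$ is a tilt, and only the term $\one(c\le x_j)$ contributes to $\Lambda\mathsf RG$. Integrating in $c$ leaves one derivative, evaluated at $c=x_j$. For $l\ne j$, integration over $a_l\le x_l$ evaluates the bracket at $a_l=x_l$, and $\phi_{2h}$ then integrates to one in $b_l$. Finally, $\iint\phi_h(c-a_j)\phi_h(b_j-c)\,da_j\,db_j=1$ for every $c$, so the $j$th term equals $\partial_jG_j(x)$. This holds almost everywhere, and then everywhere by continuity.
\end{proof}

Let $\Phi$ be the distribution function of a smooth density supported in $[-1,1]$. For $z=(x',y)$, the smoothed contribution of one observation is
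\[
\kappa_z^w(x)=K_w(x,x')\tilde\psi_x(y),\qquad\tilde\psi_x(y)=\Phi\big((\tilde q(x)-y)/\ell\big)-\tau .
\]
Below, measures such as $P$, $\tilde P$ and $P_i$ act on the variable $z$.

\begin{lemma}[Spreading]\label{l:spread}
Let $\|w\|_\infty\le1$. There is a decomposition $\kappa^w_z=\operatorname{div}G_z^w+\lambda_z^w$, linear in $w$, in which $G_z^w$ satisfies the hypotheses of Lemma \ref{l:inv} and
\begin{equation}\label{eq:res}
\int_{[0,1]^p}P\{\lambda_z^w(\check x)^2\}\,dx\lesssim h^{2-p},\qquad|(P-\tilde P)(\kappa_z^w-\lambda_z^w)(x)|\lesssim h^2 .
\end{equation}
For each $(j,a,b,c)$, the function $\xi(z)=(\mathsf RG^w_z)_j(a,b,c)$ satisfies
\begin{equation}\label{eq:xi}
|\xi|\lesssim\omega h^{-p-1},\qquad P\xi^2\lesssim(1+\ell\omega^2)h^{-p-2}\log^2n,\qquad|(P-\tilde P)\xi|\lesssim\delta_0\omega h^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x'$. For functions of $y$ we use three seminorms: the supremum, the norm in $L^2(F(dy|x'))$, and $|\int\cdot\;d(F-\tilde F)(y|x')|$. Let $\Omega$ equal $\omega$, $1+\sqrt\ell\,\omega$ and $\delta_0\omega$ respectively.

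By \eqref{eq:pilot2}, the $x$-derivatives of $\tilde\psi_x$ of order $i\ge1$ are $O(\ell^{-i})$ and vanish unless $|y-\tilde q(x)|\le\ell$. Combine this with \eqref{eq:K}, integrating by parts in $y$ for the third seminorm. In each seminorm we get
\[
h^{|A|}\|\partial_A\kappa_z^w(x)\|\lesssim\Omega h^{-p}\qquad\text{for all }A .
\]
For $A=\emptyset$, $\omega$ may be replaced by $1$.

Let $j,j'$ be the two coordinates in which $x'$ is farthest from the boundary, and put $t_*=t_{(p-1)}(x')$. Define $\mathsf A_{j,r}u(x)=r^{-1}\int_0^ru(x-v\mathbf e_j)\,dv$. Then
\begin{equation}\label{eq:flux}
u-\mathsf A_{j,r}u=\partial_j\int_0^r(1-v/r)\,u(x-v\mathbf e_j)\,dv .
\end{equation}
Starting from $\kappa_z^w$, apply $\mathsf A_{j,r}$ and then $\mathsf A_{j',r}$, for $r=h,2h,4h,\dots$ as long as $r\le t_*/16$. Let $\lambda^w_z$ be the final function, and let $G_z^w$ collect the integrals in \eqref{eq:flux}. If $t_*<16h$, then $G_z^w=0$.

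Every point within $2h$ of the support of $G_z^w$ is within $t_*/2$ of $x'$ in the supremum norm. At such a point $t_j,t_{j'}\ge t_*/2$, while some third coordinate has $t_l\le3t_*/2$. By \eqref{eq:q0} and the monotonicity of $\mathcal G$, the slopes $\tilde\gamma_j$ and $\tilde\gamma_{j'}$ are at most $-c$ where Lemma \ref{l:inv} requires it.

At stage $r$, the current function $u$ vanishes unless $x'\in\mathcal B_r(x)$. Here $\mathcal B_r(x)$ is the set of points within $Cr$ of $x$ in some two coordinates and within $Ch$ in the others. Its volume is $O(r^2h^{p-2})$. The averaging operators commute, so Minkowski's inequality gives
\[
h^{|A|}\|\partial_Au(x)\|\lesssim\Omega h^{-p}(h/r)^2\qquad\text{for all }A.
\]
The scaled derivatives in Lemma \ref{l:inv} of the integral in \eqref{eq:flux} are therefore $O(\Omega h^{2-p}/r)$. For $i=1,2$ this follows by differentiating the left side of \eqref{eq:flux}. Consequently, in each seminorm,
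\[
\|\xi(x',\cdot)\|\lesssim\Omega h^{-p}\sum_{r}r^{-1}\one\{x'\in\mathcal B_r(a)\},
\]
where the sum is over $r=h,2h,4h,\dots$ up to $1$. Taking the $L^\infty$, $L^2$ and $L^1$ norms in $x'$ respectively proves \eqref{eq:xi}.

The same bounds with $A=\emptyset$ show that the second expression in \eqref{eq:res} is $O(\delta_0\log n)$. They also give $\int\lambda_z^w(\check x)^2dx\lesssim h^{-p}\min(1,h^2/t_*^2)$. Since $\mu(t_*\le u)\lesssim u^{p-1}$ and $p\ge4$, the function $t_*^{-2}$ is integrable. This proves \eqref{eq:res}.
\end{proof}

\subsection{Cancellation Across Trees}

\paragraph{Step 1: The rule.}
Let $w^0\equiv1$. Write $\kappa^i,\lambda^i,G^i$ for the objects of Lemma \ref{l:spread} associated with $w^i$. For $i=1,\dots,M$, put
\[
v^i=-(P_i-\tilde P)\,\mathsf RG^{i-1}.
\]
Obtain $w^i$ by clipping $v^i$ to $[-n^{-i\epsilon},n^{-i\epsilon}]$ and subtracting its mean in $c$. Then $w^i$ is a tilt, it depends only on blocks $0,\dots,i$, and $\|w^i\|_\infty\le2n^{-i\epsilon}$. The tree uses the tilt $w^1+\dots+w^M$.

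Condition on the blocks before $i$. By Bernstein's inequality, \eqref{eq:xi} and \eqref{eq:cap}, at each fixed argument we have w.o.p.
\[
|v^i|\lesssim\|w^{i-1}\|_\infty\Big\{\Big(\sqrt{\frac{1+\ell\omega^2}{sh^{p+2}}}+\frac{\omega}{sh^{p+1}}\Big)\log^2n+\frac{\delta_0\omega}{h^2}\Big\}\lesssim n^{-2\epsilon}\|w^{i-1}\|_\infty .
\]
For the middle term we used $h\omega\le\sqrt\ell\,\omega\le1+\ell\omega^2$. So the clipping is inactive w.o.p. Since $v^i$ is polynomially bounded, $w^i-v^i$ has uniformly negligible second moment. By \eqref{eq:Lambda} and Lemmas \ref{l:inv} and \ref{l:spread},
\begin{equation}\label{eq:step}
m_{w^i}(x)=-(P_i-P)\kappa^{i-1}(\check x)+(P_i-P)\lambda^{i-1}(\check x)+O(e(x)),
\end{equation}
where the error is measured in root mean square.

\paragraph{Step 2: Expansion of one tree.}
On a leaf $L$, replacing $U(x)$ by $P_{\rm est}[\one_L\psi_x]/|L|$ causes the error $U(x)\{1-P_{\rm est}(L)/|L|\}$. By fourth moments, its root mean square is at most
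\[
C\{h+(sh^p)^{-1/2}\}(sh^p)^{-1/2}\lesssim h^2 .
\]
Averaging the replacement over the seed gives $P_{\rm est}[K_{w^+}(\check x,\cdot)\psi_x]$, where $w^+=\sum_{i=0}^Mw^i$. Separate its mean $\sum_im_{w^i}(x)$ and use \eqref{eq:step}, the bound $m_{w^0}=O(e)$, and $|\kappa^M|\lesssim n^{-2}h^{-p}\le h^2$. Up to $O(e(x))$ in root mean square, the seed average of $U(x)$ equals
\begin{equation}\label{eq:final}
\sum_{i=1}^M(P_{\rm est}-P_i)\kappa^{i-1}(\check x)+\sum_{i=1}^M(P_i-P)\lambda^{i-1}(\check x)+(P_{\rm est}-P)\big[K_{w^+}(\check x,\cdot)(\psi_x-\tilde\psi_{\check x})\big].
\end{equation}

\paragraph{Step 3: Averaging over subsamples.}
Fix the data and the blocks before $i$. This fixes $\kappa^{i-1}$. Block $i$ and the estimation half are both uniformly distributed subsets of the remaining observations, so $P_i$ and $P_{\rm est}$ have the same conditional mean. The first sum in \eqref{eq:final} therefore contributes exactly zero to $U^\infty$.

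The other terms have mean zero. By \eqref{eq:res}, the integrated second moment of the second sum is $O(h^2/(sh^p))$. By \eqref{eq:pilot2}, $\psi_x-\tilde\psi_{\check x}$ is supported in an interval of length $O(\ell+e(x))$. So the last term has integrated second moment $O(\ell/(sh^p))$. Apply \eqref{eq:U} to these terms and Jensen's inequality to the remainder. Since $h^2\le\ell\le nh^{p+4}$,
\[
\E\|U^\infty\|_2^2\lesssim h^4\log n+\frac{\ell}{nh^p}\lesssim h^4\log n .
\]
By \eqref{eq:cap}, $u_0\lesssim h^2$ in Lemma \ref{l:back}. Hence $\cE_n=O_p(n^{-\theta+8\epsilon}\log n)$, and choosing $\epsilon<\eta/8$ proves the theorem. \qed

\end{document}
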